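# Noise in place of derivatives: stochastic approximation at arbitrary regular zeros, with an application to sparse optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation has been proposed as a derivative-free solver for the shooting equations of sparse optimal control, but the classical recursion needs a stability condition on the Jacobian. We remove this condition for maps $\Phi$ that are evaluated exactly. In every dimension we construct one Lipschitz gain that turns the current residual and a few coin tosses into a step of mean zero. For small, non-square-summable step sizes, it makes every regular zero of every map asymptotically stable in probability. With vanishing steps and standard resets, the iterates converge almost surely from every initial point, provided that $\Phi$ is continuous, has a zero, and has only regular zeros. A second recursion, which has a drift but no memory, solves smooth systems in dimension at least two in polynomial time with high probability, given bounds on their conditioning and derivatives. For single-input linear plants with invertible state matrix and almost all waypoint data and time weights, a hybrid with Newton's method almost surely finds a normal extremal of the sparse control problem whenever one exists.

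## 1. Introduction

This article concerns the step that turns a maximum principle into a control, namely the solution of a shooting equation $\Phi(z)=0$ in $\mathbb R^d$. Two features make this step hard. First, $\Phi$ is available only through its values and need not be smooth. Second, nothing is known in advance about the location of the solution or about the Jacobian there.

Both features are pronounced in sparse, or maximum hands-off, control [NQN16]. Kumar, Srikant, Chatterjee and Nagahara [KSCN20] derived a maximum principle for sparse problems with intermediate constraints. To solve the resulting equations they proposed the Robbins–Monro recursion [RM51]
$$z_{k+1}=z_k+\gamma_k\bigl(\Phi(z_k)+M_{k+1}\bigr),\qquad \sum\gamma_k=\infty,\quad \sum\gamma_k^2<\infty, \tag{1.1}$$
with artificially injected noise $M_k$, followed by Newton's method. They describe (1.1) as finding a zero with probability one whenever there is one, with neither derivatives nor a good initial guess, and they defer the theory.

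The recursion (1.1) does not have this property. It tracks the equation $\dot z=\Phi(z)$ [Bor08], and under standard hypotheses it avoids the linearly unstable zeros [Pem90]. Example 4.3 shows that it fails for single shooting on the harmonic oscillator of [KSCN20] once the horizon is changed from 15 to 18. We ask whether some other recursion of the same kind succeeds: one whose step is built from the current residual and fresh noise alone.

Without noise there is a topological obstruction to stability (Remark 2.3). In the related setting of price adjustment, Saari and Simon [SS78] showed that an effective deterministic mechanism needs essentially the whole Jacobian. The known remedies add memory or a clock. Memory is used by Jacobian estimation [Rup85], by random search that retains the best point [SW81], and by adaptive controllers that search through gains [Nus83, Mår91]. A clock drives the periodic dither of extremum seeking [SK13].

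Closer to our work is stabilization by noise [ACW83, Kha12, Ela26]. There the noise is designed for a known model, although in dimension one the sign of the model is immaterial. Shugart and Altschuler [SA25] use steps of both signs to solve min-max problems, relying on their gradient structure. Engquist, Ren and Yang [ERY23] minimize a function by isotropic noise whose size depends on the function value, and prove convergence in probability, at an algebraic rate, for the continuous limit. We know of no earlier rule of the kind sought here that is stable for all nonsingular Jacobians in a dimension above one.

Our first contribution is such a rule. Theorem 2.4 gives a single gain whose steps have mean zero and which stabilizes every regular zero when the step sizes are small and not square-summable. With vanishing steps and resets it converges almost surely from every initial point, for instance when $\Phi$ is continuous and its zeros exist and are regular. The same gain yields a static Itô feedback that stabilizes every fully actuated plant with an unknown, linearly bounded drift and an unknown, constant, invertible input matrix (Corollary 2.6). Theorem 2.7 shows that polynomial running time needs no memory either, if $d\ge2$, a drift is allowed, and $\Phi$ is smooth with known bounds on its conditioning and derivatives.

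Our second contribution, in §4, is a convergent version of the hybrid algorithm of [KSCN20]. We verify its hypotheses for single-input linear plants with invertible state matrix and almost all data, with free or fixed intermediate times.

These results establish what is possible, and we do not claim that the recursions are competitive in practice. For $d\ge3$ the gain of Theorem 2.4 comes from a compactness argument, and the exponent in Theorem 2.7 is large.

## 2. Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $S$ for the unit sphere of $\mathbb R^d$. Homogeneous always means positively homogeneous.

**Definition 2.1** (Admissible map). A Borel map $\Phi:\mathbb R^d\to\mathbb R^d$ is *admissible* if it is locally bounded and $|\Phi|$ is bounded away from $0$ near every point at which $\Phi\ne0$.

Continuous maps are admissible. We allow discontinuities because shooting functions may have them. The zero set of an admissible map is closed.

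**Definition 2.2** (Regular zero). A zero $z^*$ of $\Phi$ is *regular* if $\Phi$ is differentiable at $z^*$ and $\Phi'(z^*)$ is invertible.

**Remark 2.3.** No deterministic rule $z_{k+1}=z_k+b(\Phi(z_k))$ with continuous $b$ makes all regular zeros asymptotically stable. An asymptotically stable fixed point has index $1$ [KZ84]. For $\Phi(z)=Az$ the index is $\operatorname{sgn}\det A$ times the local degree of $-b$, so it changes sign with $\det A$.

Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $\{-1,1\}^{d+1}$. Given a gain $G:\mathbb R^d\to\mathbb R^{d\times(d+1)}$ and step sizes $\gamma_k>0$, we consider
$$z_{k+1}=z_k+\gamma_k\,G\bigl(\Phi(z_k)\bigr)\,\xi_{k+1},\qquad \Gamma_k:=\sum_{j<k}\gamma_j^2. \tag{SA}$$

For global statements we add the standard safeguard of expanding truncations [Che02]. Fix finite radii $0<R_0\le R_1\le\cdots$ with limit $R_\infty\le\infty$. In (SA) *with resets*, if $n$ resets have occurred so far and the new point is at distance more than $R_n$ from $z_0$, that point is replaced by $z_0$. Constant radii are allowed, and then no counter is needed.

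Our main result is the following.

**Theorem 2.4.** *For every $d\ge1$ there is a globally Lipschitz gain $G$, with $G(0)=0$ and smooth away from $0$, such that the following hold for every admissible map $\Phi:\mathbb R^d\to\mathbb R^d$.*

**(2.4-a)** *Stability. For every regular zero $z^*$ there are constants $\alpha,c,C,\bar r,\bar\gamma>0$ with this property. If $0<r\le\bar r$, $|z_0-z^*|\le r$ and $\sup_k\gamma_k\le\bar\gamma$, then the iterates of (SA) satisfy*
$$\mathbb P\bigl(|z_k-z^*|\le re^{-c\Gamma_k}\text{ for all }k\bigr)\ \ge\ 1-C\bigl(|z_0-z^*|/r\bigr)^\alpha .$$

**(2.4-b)** *Global convergence. Let $\gamma_k\to0$ and $\Gamma_k\to\infty$. Suppose that a path in $\{|z-z_0|<R_\infty\}$ joins $z_0$ to a regular zero and meets no other zero. Then, almost surely, (SA) with resets is reset finitely often and converges to a zero $z_\infty$ of $\Phi$.*

**(2.4-c)** *Rate. In (2.4-b), almost surely on the event that $z_\infty$ is regular,*
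$$\limsup_k\ \Gamma_k^{-1}\log|z_k-z_\infty|<0.$$

If $R_\infty=\infty$, $\Phi$ has a zero, and all its zeros are regular, then the path condition holds for every $z_0$: take the segment to a nearest zero.

**Remark 2.5** (Step sizes). The classical condition $\sum\gamma_k^2<\infty$ has to be reversed. For $\Phi(z)=z$, $z_0\neq0$ and small steps, the increments of $\log|z_k|$ are $\gamma_k$ times bounded martingale differences, plus $O(\gamma_k^2)$. Square-summable steps therefore give $\log|z_k|$ a finite limit. The schedule $\gamma_k\sim k^{-1/5}$, tried in [KSCN20] outside the classical theory, is allowed here and gives errors $O(\exp(-ck^{3/5}))$.

The gain also answers a question of adaptive control without any adaptation.

**Corollary 2.6.** *Let $G$ be the gain constructed for Theorem 2.4, and let $W$ be a Brownian motion in $\mathbb R^{d+1}$. Consider the Itô system*
$$dx=f(x)\,dt+B\,du,\qquad du=(1+\log^2|x|)^{1/4}\,G(x)\,dW,\qquad x_0\neq0.$$
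*For every invertible $d\times d$ matrix $B$ and every locally Lipschitz $f$ with $\sup_{x\ne0}|f(x)|/|x|<\infty$, the solution exists for all time and tends to $0$ almost surely, and the origin is stable in probability.*

For a quantitative result we allow a drift. Let $\zeta_1,\zeta_2,\dots$ be independent and uniformly distributed on $\{-1,1\}^d$.

**Theorem 2.7.** *There is an absolute constant $C_0$ with the following property. For $d\ge2$ and $\kappa\ge2$ put $h=(d\kappa)^{-C_0}$. There is a Lipschitz map $b:\mathbb R^d\to\mathbb R^d$, given by (3.7) and depending only on $d$ and $\kappa$, such that the following holds. Let $R>0$, and let $\Phi\in C^5(\mathbb R^d,\mathbb R^d)$ satisfy*
$$\|(\Phi')^{-1}\|\le\kappa,\qquad |\Phi|^{j-1}\|\Phi^{(j)}\|\le\kappa\quad(1\le j\le5)\qquad\text{on }\{|\Phi|<2R\}. \tag{2.1}$$
*Then, with probability at least $1-2|\Phi(z_0)|/R$, the Markov chain*
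$$z_{k+1}=z_k+h\,b\bigl(\Phi(z_k)\bigr)+\sqrt{2h}\,|\Phi(z_k)|\,\zeta_{k+1} \tag{2.2}$$
*satisfies $|\Phi(z_k)|\le Re^{-hk}$ for all $k$ and converges to a zero of $\Phi$.*

Thus $\lceil(d\kappa)^{C_0}\log(R/\varepsilon)\rceil$ evaluations give residual $\varepsilon$, with no resets and no dependence on time. For affine maps with singular values in $[1/\kappa,\kappa]$ every $R$ is allowed, so (2.2) converges almost surely from every initial point.

## 3. Proof of the main results

The idea behind the gain is as follows. If a matrix $B$ has real nonzero eigenvalues of distinct moduli, the solution $\exp(BW_t-B^2t/2)y_0$ of $dy=By\,dW$ decays whatever their signs are. Typically it also aligns with the eigenvector of smallest modulus. We place different linear gains $K_j$ on different narrow cones of residuals. For every Jacobian $A$, one of the products $AK_j$ will have such a spectrum, with that eigenvector inside its own cone. This cone then traps the residual.

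We construct the gain in §3.1 and a Lyapunov function in §3.2. Theorem 2.4 and Corollary 2.6 follow in §3.3 and §3.4. The proof of Theorem 2.7, in §3.5, is independent of these.

### 3.1. Construction of the gain

The next lemma is a variant of the proximality theorem of Abels, Margulis and Soifer [AMS95], and it plays the role of the spectrum-unmixing sets of [Mår91]. We prove it because we need to locate an eigenvector.

**Lemma 3.1.** *Let $d\ge2$. There are invertible matrices $K_1,\dots,K_m$ and disjoint closed spherical caps $C_1,\dots,C_m\subset S$, each inside an open hemisphere, with the following property. For every invertible $A$ there is an index $j$ such that $AK_j$ has real eigenvalues with $|\lambda_1|<\dots<|\lambda_d|$, and has an eigenvector for $\lambda_1$ in the interior of $C_j$.*

*Proof.* Write $e_{[k]}=e_1\wedge\dots\wedge e_k$. For $1\le k\le d$ let $H_k$ be an operator of norm one on $\Lambda^k\mathbb R^d$. Each function
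$$(U,U')\mapsto\bigl\langle e_{[k]},(\Lambda^kU')H_k(\Lambda^kU)e_{[k]}\bigr\rangle$$
is a nonzero polynomial on pairs of matrices, because decomposable $k$-vectors span $\Lambda^k\mathbb R^d$. Hence all $d$ of them are nonzero at some invertible pair.

The tuples $(H_1,\dots,H_d)$ form a compact set. So there are finitely many invertible pairs $(U_j,U_j')$ and a positive constant such that, for every tuple, all $d$ polynomials exceed this constant in modulus at one of the pairs. After a small perturbation of the pairs we may assume that the vectors $U_je_1$ have distinct directions. Fix small disjoint caps $C_j$ centred at these directions, and put
$$K_j=(U_jDU_j')^{-1},\qquad D=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{d-1}).$$
Every smallness requirement on $\varepsilon$ below is independent of $A$.

Given $A$, take $H_k=\Lambda^kA^{-1}/\|\Lambda^kA^{-1}\|$, choose $j$ accordingly, and set $M=U_j'A^{-1}U_j$. Then $(AK_j)^{-1}=U_j(DM)U_j^{-1}$. Let $s_1\ge\dots\ge s_d$ be the singular values of $M$. Every $k\times k$ minor of $M$ has modulus at most $\|\Lambda^kM\|=s_1\cdots s_k$. By the choice of $j$, the leading one has modulus at least $\delta s_1\cdots s_k$, with $\delta\in(0,1]$ independent of $A$ and $\varepsilon$.

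Write the characteristic polynomial of $DM$ as $\sum_{k=0}^d(-1)^ka_kt^{d-k}$, so that $a_k$ is the sum of the principal $k\times k$ minors. The leading minor carries the factor $\varepsilon^{k(k-1)/2}$, and all others carry higher powers. For small $\varepsilon$, therefore,
$$\frac\delta2\le\frac{|a_k|}{\varepsilon^{k(k-1)/2}s_1\cdots s_k}\le2 .$$
The ratios $\varrho_k=|a_k/a_{k-1}|$ then satisfy $\varrho_{k+1}/\varrho_k\le16\varepsilon/\delta^2\le1/16$.

On the circle $|t|=4\varrho_{k+1}$, where $0\le k<d$, the moduli of the terms of the polynomial decrease by a factor of at least $4$ at each step away from the $k$th term. That term thus dominates the sum of the others. By Rouché's theorem exactly $d-k$ roots lie inside the circle. So the roots have distinct moduli, and hence are real.

The largest root has modulus at least $|a_1|/d\ge\delta\|M\|/(2d)$. A unit eigenvector $v$ of $DM$ for this root therefore has $|v_i|\le2d\varepsilon/\delta$ for $i\ge2$. For small $\varepsilon$, one of the vectors $\pm U_jv$ points into the interior of $C_j$. It is an eigenvector of $AK_j$ for the eigenvalue of least modulus. ∎

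We now choose $g:\mathbb R^d\to\mathbb R^d$ and $\chi:\mathbb R^d\to[0,\infty)$, both homogeneous of degree one and smooth away from $0$.

- For $d=1$, take $g(y)=y$ and $\chi=0$.
- For $d=2$, identify $\mathbb R^2$ with $\mathbb C$ and take $g(y)=y^3/|y|^2$ and $\chi=0$.
- For $d\ge3$, take any such $g$ with $g(y)=K_jy$ on each $C_j$, and any such $\chi$ whose zero set on $S$ is $\bigcup_jC_j$.

Define the $d\times(d+1)$ matrices
$$\sigma(y)=\bigl[\,g(y),\ \chi(y)I\,\bigr],\qquad G(y)=\Bigl[\,g(y),\ \Bigl(\chi(y)+\frac{|y|^2}{1+|y|^2}\Bigr)I\,\Bigr]. \tag{3.1}$$
Then $G$ is globally Lipschitz and has rank $d$ at every $y\ne0$. Moreover $G(y)=\sigma(y)+o(|y|)$ both as $y\to0$ and as $|y|\to\infty$.

### 3.2. A Lyapunov function for every Jacobian

Fix an invertible matrix $A$. Let $X_0,\dots,X_d$ be the columns of $A\sigma(y)$, and put
$$L\varphi=\frac12\sum_{i=0}^d\nabla^2\varphi\,(X_i,X_i).$$
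For a scalar function $\psi$ we have the chain rule
$$L(\psi\circ\varphi)=\psi'(\varphi)L\varphi+\frac12\psi''(\varphi)\sum_i(X_i\cdot\nabla\varphi)^2. \tag{3.2}$$

**Proposition 3.2.** *There are $\alpha,c>0$ and a smooth positive function $V$ on $\mathbb R^d\setminus\{0\}$, homogeneous of degree $\alpha$, such that $LV\le-cV$.*

*Proof.* Let $\mathcal E$ be the space of smooth functions on $\mathbb R^d\setminus\{0\}$ that are homogeneous of degree zero. If $w\in\log|y|+\mathcal E$, then $Lw$ and $X_i\cdot\nabla w$ belong to $\mathcal E$. It suffices to find such a $w$ with $Lw<0$ on $S$, because then $V=e^{\alpha w}$ works for small $\alpha$ by (3.2). For $d=1$ take $w=\log|y|$. Let $d\ge2$, and suppose that no such $w$ exists.

*Step 1: duality.* The affine space $\{Lw|_S\}$ misses the open convex cone of strictly negative functions in $C(S)$. By the Hahn–Banach theorem there is a probability measure $\mu$ on $S$ with
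$$\int L\varphi\,d\mu=0\quad(\varphi\in\mathcal E),\qquad\int Lw\,d\mu\ge0\quad(w\in\log|y|+\mathcal E). \tag{3.3}$$
By approximation, the first identity extends to $C^2$ functions of degree zero. Let $Z$ be the support of $\mu$, and let $\hat X_i$ be the component of $X_i$ tangent to $S$.

*Step 2: $Z$ is invariant under the flow of each $\hat X_i$, in both directions of time.* We follow the tangency argument of Bony [Bon69]. Let $\theta'\in S$, and let $\theta_0$ be a nearest point of $Z$. The function $\varphi(\theta)=-|\theta-\theta'|^2-|\theta-\theta_0|^2$, regarded as an element of $\mathcal E$, attains its maximum over $Z$ only at $\theta_0$. For $a<\varphi(\theta_0)$,
$$L(\varphi-a)_+^3=3(\varphi-a)_+\Bigl((\varphi-a)_+L\varphi+\sum_i(X_i\cdot\nabla\varphi)^2\Bigr).$$
Suppose that $X_i\cdot\nabla\varphi(\theta_0)\ne0$ for some $i$. For $a$ close to $\varphi(\theta_0)$, the right side is then nonnegative on $Z$ and positive near $\theta_0$, contrary to (3.3). Hence $\langle\theta'-\theta_0,\hat X_i(\theta_0)\rangle=0$ for all $i$.

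Along an orbit of $\pm\hat X_i$ through $\theta'$, the upper right derivative of the squared distance to $Z$ is therefore at most
$$2\bigl|\langle\theta'-\theta_0,\hat X_i(\theta')-\hat X_i(\theta_0)\rangle\bigr|\le C\operatorname{dist}(\theta',Z)^2 .$$
Gronwall's inequality proves the claim.

*Step 3: contradiction for $d=2$.* Only $X:=X_0=Ag$ is nonzero. On $S$ the map $X/|X|$ has degree $\pm3$, so it is not homotopic to the identity. Hence $X(\theta)$ is parallel to $\theta$ for some $\theta$. Choose orthonormal coordinates in which $\mathbb R\theta$ is the line $y_2=0$. Since $X$ is odd, homogeneous and Lipschitz, its components $X^1,X^2$ satisfy $|X^1(y)|\le C|y|$ and $|X^2(y)|\le C|y_2|$.

For $0<\varepsilon\le1$ let $q(y,y')=\varepsilon y_1y_1'+y_2y_2'$ and $w_\varepsilon=\frac12\log q(y,y)$. Then
$$Lw_\varepsilon=\frac{q(X,X)}{2q(y,y)}-\frac{q(y,X)^2}{q(y,y)^2}.$$
This is bounded uniformly in $\varepsilon$, because $q(X,X)\le2C^2q(y,y)$. On the line $y_2=0$ it equals $-\frac12(X^1/y_1)^2<0$. Off that line it tends to $-\frac12(X^2/y_2)^2$ as $\varepsilon\to0$.

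By (3.3) and dominated convergence, $\mu$ is carried by $\{y\in S:X^2(y)=0,\ y_2\ne0\}$, which has at most six points. By Step 2, $X(y)$ is then a nonzero multiple of $y$ at every point of $Z$. This is incompatible with $X^2(y)=0\ne y_2$.

From now on $d\ge3$. Let $j$ be given by Lemma 3.1, and let $v_1,\dots,v_d$ be unit eigenvectors of $AK_j$, with $v_1$ in the interior of $C_j$.

*Step 4: $Z$ misses a punctured neighbourhood of $v_1$.* Write $y=\sum y^iv_i$, and put $x_i=y^i/y^1$ and $\Delta_i=\lambda_i-\lambda_1$ for $i\ge2$. On $C_j$ only $X_0=AK_jy$ is nonzero. Along the line $y+tX_0(y)$ the coordinate $x_i$ becomes $x_i(1+t\lambda_i)/(1+t\lambda_1)$. Differentiating twice gives, for every smooth $f$,
$$Lf(x_i)=\tfrac12\Delta_i^2x_i^2f''(x_i)-\lambda_1\Delta_ix_if'(x_i).$$

Choose $\beta>0$ so small that
$$c_i:=\tfrac\beta2\bigl(\lambda_i^2-\lambda_1^2-\beta\Delta_i^2\bigr)>0\qquad(i\ge2),$$
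and put $\varphi_\varepsilon=\sum_{i\ge2}(x_i^2+\varepsilon)^{\beta/2}$. Choose $\delta>0$ so that $\mathcal N=\{y\in S:y^1>0,\ \varphi_0\le\delta\}$ lies in the interior of $C_j$. On $\mathcal N$ the functions $L\varphi_\varepsilon$, $0<\varepsilon\le1$, are uniformly bounded, and they tend to $-\sum c_i|x_i|^\beta$ as $\varepsilon\to0$.

Let $\psi$ be smooth, concave and nondecreasing, with $\psi'=1$ on $[0,\delta/2]$ and $\psi'=0$ on $[3\delta/4,\infty)$. The function $\psi\circ\varphi_\varepsilon$, extended by a constant outside $\mathcal N$, defines an element of $\mathcal E$. By (3.2) and (3.3),
$$0\le\int_{\mathcal N}\psi'(\varphi_\varepsilon)L\varphi_\varepsilon\,d\mu\ \longrightarrow\ -\int_{\mathcal N}\psi'(\varphi_0)\sum_{i\ge2}c_i|x_i|^\beta\,d\mu .$$
So $\mu$ vanishes on the open set $\{y\in\mathcal N:0<\varphi_0<\delta/2\}$, as claimed.

*Step 5: $Z$ lies in the union of the caps.* The complement $E$ of the caps in $S$ is connected, since $d\ge3$. On $E$ the fields $\hat X_1,\dots,\hat X_d$ span the tangent space, so Step 2 shows that $Z\cap E$ is open. It is also closed in $E$. If it is nonempty, then $Z$ contains $E$, and hence also the boundary of $C_j$.

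Choose the sign of $v_2$ so that $v_2\notin C_j$. The directions of $e^{tAK_j}(v_1+v_2)$, $t\in\mathbb R$, fill the open arc from $v_1$ to $v_2$. The part of this arc between $v_1$ and its first meeting with $\partial C_j$ is a piece of an orbit of $\hat X_0$. By Step 2 it lies in $Z$, which contradicts Step 4. Thus $Z\cap E$ is empty.

*Step 6: contradiction for $d\ge3$.* For each cap $C_l$ choose a basis $u_{l1},\dots,u_{ld}$ of linear functionals that are positive on $C_l$. Using cutoff functions, choose $w\in\log|y|+\mathcal E$ that equals $\frac1d\sum_i\log u_{li}(y)$ near each $C_l$. On $C_l$,
$$Lw=-\frac1{2d}\sum_i\frac{u_{li}(AK_ly)^2}{u_{li}(y)^2}<0 .$$
By Step 5, $\int Lw\,d\mu<0$. This contradicts (3.3). ∎

### 3.3. Stability and convergence of the iterates

*Proof of (2.4-a).* Take $V$ from Proposition 3.2 for $A=\Phi'(z^*)$, set $V(0)=0$, and put $y_k=A(z_k-z^*)$. Then
$$y_{k+1}=y_k+\gamma_kAG(\Phi(z_k))\xi_{k+1},\qquad G(\Phi(z_k))=\sigma(y_k)+o(|y_k|).$$
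If $|z_k-z^*|\le\bar r$ and $\gamma_k\le\bar\gamma$, with $\bar r$ and $\bar\gamma$ small, then $|y_{k+1}-y_k|\le|y_k|/2$. Write $\mathbb E_k$ for expectation given the past. Taylor's formula and homogeneity give, for some $c_1>0$,
$$\mathbb E_kV(y_{k+1})=V(y_k)+\gamma_k^2\bigl(LV(y_k)+o(|y_k|^\alpha)\bigr)+O(\gamma_k^3|y_k|^\alpha)\le e^{-c_1\gamma_k^2}V(y_k). \tag{3.4}$$
The resulting inequality is trivial when $y_k=0$.

Put $c=c_1/\alpha$, and let $\tau$ be the first $k$ with $|z_k-z^*|>re^{-c\Gamma_k}$. The process $e^{c_1\Gamma_k}V(y_k)$, stopped at $\tau$, is a nonnegative supermartingale. It starts below a constant times $|z_0-z^*|^\alpha$, and at time $\tau$ it exceeds a constant times $r^\alpha$. Optional stopping gives the claim. ∎

*Proof of (2.4-b).* Call the stretch between consecutive resets a *run*. Run $n$ begins at a time at least $n$, so its steps are uniformly small when $n$ is large. We show that there is $p>0$ such that every run of large index is infinite with conditional probability at least $p$. It follows that there are finitely many resets almost surely.

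Let $z^*$ be the regular zero at the end of the path. By (2.4-a) there is $r_1>0$ such that a run of large index, once within $2r_1$ of $z^*$, is infinite with probability at least $1/2$. If $|z_0-z^*|\le2r_1$, there is nothing more to show.

Otherwise stop the path where it first comes within $r_1$ of $z^*$. Choose $\delta<r_1$ so that the closed $4\delta$-neighbourhood of the stopped path contains no zero and lies in $\{|z-z_0|<R_n\}$ for large $n$. By admissibility, the matrices $Q(z)=G(\Phi(z))G(\Phi(z))^\top$ are bounded and uniformly positive definite on this neighbourhood.

Let $a$ be a point of the stopped path, and put $f(z)=|z-a|^{-\Lambda}$ and $e=(z-a)/|z-a|$. Then
$$\operatorname{tr}(Q\nabla^2f)=\Lambda|z-a|^{-\Lambda-2}\bigl((\Lambda+2)e^\top Qe-\operatorname{tr}Q\bigr).$$
For large $\Lambda$ this is bounded below by a positive constant on the annulus $\delta<|z-a|<3\delta$. In a run of large index, a step taken from the annulus has length at most $\delta/2$ and satisfies $\mathbb E_kf(z_{k+1})\ge f(z_k)+c_2\gamma_k^2$ with $c_2>0$. Since $\Gamma_k\to\infty$, the iterates leave the annulus almost surely.

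Suppose that they start in the annulus within $2\delta$ of $a$, and let $p'$ be the probability of leaving inwards. Optional stopping gives
$$(2\delta)^{-\Lambda}\le p'(\delta/2)^{-\Lambda}+(3\delta)^{-\Lambda},$$
so $p'$ has a fixed positive lower bound. Apply this in turn to finitely many points $a$ along the stopped path, with consecutive points at distance at most $\delta$. With a fixed positive probability the run comes within $2r_1$ of $z^*$ before any reset. This gives the required $p$.

Finally, each run, stopped when it would leave its ball, is a bounded martingale. It therefore converges almost surely, and its conditional variances are summable. On the infinite run we thus have $z_k\to z_\infty$ and $\sum\gamma_k^2\|G(\Phi(z_k))\|^2<\infty$. Since $\Gamma_k\to\infty$, (3.1) gives $\liminf|\Phi(z_k)|=0$. Admissibility then gives $\Phi(z_\infty)=0$. ∎

*Proof of (2.4-c).* Fix a regular zero $z^*$ and a large integer $k_0$. Run (SA) without resets from $z_{k_0}$, and stop it when it is farther than $\bar r$ from $z^*$. By (3.4), $e^{c_1\Gamma_k}V(y_k)$ is then a nonnegative supermartingale, and hence is almost surely bounded. On the event $z_\infty=z^*$, the actual iterates agree with such a process, never stopped, for some $k_0$. Regular zeros are isolated, so there are only countably many pairs $(z^*,k_0)$. The claim follows. ∎

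### 3.4. The static feedback

*Proof of Corollary 2.6.* Let $\mathcal A$ be the generator of the closed loop. Its coefficients are locally Lipschitz away from $0$. The function $U=1+\log^2|x|$ satisfies $\mathcal AU\le CU$, so the solution neither explodes nor reaches $0$ in finite time.

Take $V$ from Proposition 3.2 with $A=B$. As $|x|\to0$ or $|x|\to\infty$,
$$\mathcal AV\le\bigl(C-(c-o(1))U^{1/2}\bigr)V .$$
Hence there are $r<R$ such that $\mathcal AV\le-V$ for $0<|x|\le r$ and for $|x|\ge R$.

In the first region, consider the stopped supermartingale $e^tV(x_t)$. For every $r'\le r$ and $|x_0|\le r'$, it shows that the solution stays in $\{|x|\le r'\}$ and tends to $0$ with probability at least $1-C(|x_0|/r')^\alpha$. This gives stability. It also gives $r_1<r$ such that the probability, for $r'=r$, is at least $1/2$ when $|x_0|\le r_1$. In the second region, the inequality shows that the solution returns to $\{|x|\le R\}$ almost surely.

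On $\{r_1\le|x|\le2R\}$ the generator is uniformly elliptic. The barrier $|x|^{-\Lambda}$, used as in §3.3, shows that the solution leaves this annulus almost surely. It also shows that, from $|x|\le R$, it leaves inwards with a fixed positive probability. So every return starts a trial that has a fixed positive chance of success and otherwise fails in finite time. The strong Markov property completes the proof. ∎

### 3.5. Polynomial running time

The drift in Theorem 2.7 oscillates rapidly as a function of the residual. Averaged against the noise, such an oscillation produces a drift that involves the unknown Jacobian. Averaging twice produces a sum of squares, whose sign does not depend on the Jacobian. The mechanism resembles the Lie bracket averaging of extremum seeking [SK13], with the residual in place of time. We use the corrector method of homogenization [BLP78].

Put $N=d\kappa$ and $r=|\Phi(z)|$, and work on $\Omega=\{0<r<2R\}$. In this subsection $O(\cdot)$ hides a factor $N^C$ with $C$ absolute. We write $f\in\mathcal S^a_j$ if $f$ is $C^j$ and its $i$th derivative is $O(r^{a-i})$ for $0\le i\le j$. Define
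$$\psi_0(y)=\log|y|,\qquad\psi_s(y)=\log|y|+y_s/|y|\quad(s=1,2).$$
We evaluate these at $y=\Phi(z)$ and take gradients in $z$. By (2.1), $r\in\mathcal S^1_5$ and $\nabla\psi_s\in\mathcal S^{-1}_4$.

Let $\Theta$ be an integer combination of the $\psi_s$ whose coefficients have nonzero sum. Its radial derivative in $y$ has modulus at least $1/|y|$, so
$$|\nabla\Theta|\ge\frac1{\kappa r}. \tag{3.5}$$
For a vector field $v$ write $\mathcal L_v=r^2\Delta+v\cdot\nabla$.

**Lemma 3.3.** *Let $j\in\{3,4\}$, $V\in\mathcal S^1_{j+1}$ and $m\le2d^2$. For $1\le n\le m$ let $P_n,Q_n\in\mathcal S^1_j$ be vector fields, and let $\Theta_n=n\psi_{s(n)}$ with $s(n)\in\{0,1,2\}$. Put*
$$b=\sqrt\omega\sum_n\bigl(P_n\cos\omega\Theta_n+Q_n\sin\omega\Theta_n\bigr),\qquad v=\sum_n\frac{(P_n\cdot\nabla\Theta_n)Q_n-(Q_n\cdot\nabla\Theta_n)P_n}{2r^2|\nabla\Theta_n|^2}.$$
*If $\omega$ is a sufficiently large fixed power of $N$, then there is $\tilde V\in\mathcal S^1_j$ with $|\tilde V-V|\le r/6$ and $\mathcal L_b\tilde V\le\mathcal L_vV+r$. The power depends only on the exponents implicit in the hypotheses.*

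*Proof.* For a complex amplitude $a\in\mathcal S^1_j$ and $\Theta$ equal to $\Theta_n$ or $\Theta_n\pm\Theta_l$,
$$\nabla(ae^{\mathrm i\omega\Theta})=\mathrm i\omega ae^{\mathrm i\omega\Theta}\nabla\Theta+O(1),\qquad r^2\Delta(ae^{\mathrm i\omega\Theta})=-\omega^2r^2|\nabla\Theta|^2ae^{\mathrm i\omega\Theta}+O(\omega r).$$
Put $Z_n=P_n-\mathrm iQ_n$, so that $b=\sqrt\omega\sum\operatorname{Re}(Z_ne^{\mathrm i\omega\Theta_n})$. Define
$$a_n=\frac{Z_n\cdot\nabla V}{r^2|\nabla\Theta_n|^2},\qquad V_1=\omega^{-3/2}\sum_n\operatorname{Re}(a_ne^{\mathrm i\omega\Theta_n}).$$
By (3.5), $a_n\in\mathcal S^1_j$. Hence $r^2\Delta V_1=-b\cdot\nabla V+O(\omega^{-1/2}r)$, and
$$b\cdot\nabla V_1=\sum_{l,n}\operatorname{Re}\bigl((Z_l\cdot\nabla\Theta_n)e^{\mathrm i\omega\Theta_l}\bigr)\operatorname{Re}\bigl(\mathrm ia_ne^{\mathrm i\omega\Theta_n}\bigr)+O(\omega^{-1}r).$$

Expand each product by $\operatorname{Re}x\operatorname{Re}x'=\frac12\operatorname{Re}(xx'+\bar xx')$. The terms without oscillation add up to
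$$\frac12\sum_n\operatorname{Re}\bigl(\mathrm ia_n\,\overline{Z_n}\cdot\nabla\Theta_n\bigr)=v\cdot\nabla V.$$
Every other term has the form $\operatorname{Re}(ae^{\mathrm i\omega\Theta})$, where $a\in\mathcal S^1_j$ and $\Theta$ is $\Theta_n+\Theta_l$, or $\Theta_n-\Theta_l$ with $n\ne l$. These phases satisfy (3.5).

Let $V_2$ be the sum of $\omega^{-2}\operatorname{Re}(ae^{\mathrm i\omega\Theta})/(r^2|\nabla\Theta|^2)$ over these terms. Then $r^2\Delta V_2$ cancels them up to $O(\omega^{-1}r)$, while $b\cdot\nabla V_2=O(\omega^{-1/2}r)$. Thus $\tilde V=V+V_1+V_2$ satisfies
$$\mathcal L_b\tilde V=\mathcal L_vV+O(\omega^{-1/2}r),\qquad\tilde V-V=O(\omega^{-3/2}r),$$
with bounds independent of $\omega\ge1$. Choose $\omega$ to be a large power of $N$. Once this power is fixed, $\tilde V\in\mathcal S^1_j$. ∎

*Proof of Theorem 2.7.* For $1\le a<a'\le d$ and $s\in\{0,1,2\}$ define
$$Y^s_{aa'}=\frac{(\partial_a\psi_s)e_{a'}-(\partial_{a'}\psi_s)e_a}{|\nabla\psi_s|^2}\in\mathcal S^1_4 .$$
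Note that $Y^s_{aa'}\cdot\nabla\psi_s=0$.

*First averaging.* Number the triples $(a,a',s)$ with $s\in\{1,2\}$ by $n=1,\dots,d(d-1)$. We apply Lemma 3.3 with $j=4$ and
$$V=r,\qquad P_n=2n\Lambda Y^0_{aa'},\qquad Q_n=Y^s_{aa'},\qquad\Theta_n=n\psi_s .$$
The averaged field is
$$v=\Lambda\sum_{a<a'}\sum_{s=1}^2\frac{(Y^0_{aa'}\cdot\nabla\psi_s)\,Y^s_{aa'}}{r^2|\nabla\psi_s|^2}.$$

With $\theta=y/|y|$, the gradients of $\psi_0$ and $\psi_s$ in $y$ are $\theta/r$ and $(\theta+e_s-\theta_s\theta)/r$. The singular values of $\Phi'$ lie in $[1/\kappa,\kappa]$. Therefore
$$v\cdot\nabla\psi_0=-\Lambda\sum_{s=1}^2\frac{|\nabla\psi_0\wedge\nabla\psi_s|^2}{r^2|\nabla\psi_0|^2|\nabla\psi_s|^4}\le-\Lambda\,\frac{2-\theta_1^2-\theta_2^2}{4\kappa^{10}}\le-\frac\Lambda{4\kappa^{10}}. \tag{3.6}$$
We have $\nabla r=r\nabla\psi_0$ and $r^2\Delta r=O(r)$. So, if $\Lambda$ is a large fixed power of $N$, then $\mathcal L_vr\le-4r$. The lemma now gives a frequency $\omega$, a drift $b'$ and $V'\in\mathcal S^1_4$ with $|V'-r|\le r/6$ and $\mathcal L_{b'}V'\le-3r$.

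*Second averaging.* Number the $2d(d-1)$ summands of $b'$ afresh, so that
$$b'=\sum_lf_l(\Phi)\,Y^{s(l)}_{a(l)a'(l)}.$$
Each $f_l$ is one of the functions $2n\Lambda\sqrt\omega\cos(n\omega\psi_s)$ and $\sqrt\omega\sin(n\omega\psi_s)$ of $y$. Apply Lemma 3.3 to $V'$, with $j=3$ and
$$P_l=2lf_l\,r\,e_{a(l)},\qquad Q_l=r\,e_{a'(l)},\qquad\Theta_l=l\psi_{s(l)} .$$
The averaged field is exactly $b'$. With a second frequency $\omega'$, the oscillating field is $b(\Phi(z))$, where $b(0)=0$ and
$$b(y)=\sqrt{\omega'}\,|y|\sum_l\Bigl(2lf_l(y)\cos\bigl(l\omega'\psi_{s(l)}(y)\bigr)e_{a(l)}+\sin\bigl(l\omega'\psi_{s(l)}(y)\bigr)e_{a'(l)}\Bigr). \tag{3.7}$$
This map is Lipschitz. It depends only on $d$ and $\kappa$, because $\Lambda$, $\omega$ and $\omega'$ are fixed powers of $N$. We obtain $V''\in\mathcal S^1_3$ with
$$\tfrac23r\le V''\le\tfrac43r,\qquad\mathcal L_{b\circ\Phi}V''\le-2r .$$

*Discretization.* We may assume that $0<|\Phi(z_0)|\le R$. A step of (2.2) from a point with $0<r\le R$ has length $O(\sqrt h\,r)$, which is at most $r/(2\kappa)$ when $C_0$ is large. Along this step $|\Phi|$ stays in $[r/2,3r/2]$, so the step stays in $\Omega$. For large $C_0$, Taylor's formula gives
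$$\mathbb E_kV''(z_{k+1})=V''(z_k)+h\,\mathcal L_{b\circ\Phi}V''(z_k)+O(h^{3/2}r)\le V''(z_k)-\tfrac43hr\le e^{-h}V''(z_k).$$
Stop $e^{hk}V''(z_k)$ at the first time $\tau$ at which $|\Phi(z_k)|>Re^{-hk}$. The stopped process is a nonnegative supermartingale, so
$$\tfrac23R\,\mathbb P(\tau<\infty)\le\tfrac43|\Phi(z_0)|.$$
If $\tau=\infty$, the steps are summable, and the iterates converge to a zero. ∎

## 4. Application to sparse control

### 4.1. A hybrid algorithm

We keep the two-stage design of [KSCN20] and replace its first stage. Choose any $z_0$ and any positive threshold. Choose radii with $R_\infty=\infty$, and steps with $\gamma_k\to0$ and $\Gamma_k\to\infty$.

**(I)** Run (SA) with resets, for at least one step, until $|\Phi(z_k)|$ is below the threshold.

**(II)** Start Newton's method, with exact Jacobians, at $z_k$. Continue as long as its steps are defined and each step after the first at least halves both the residual and the step length. Otherwise discard the Newton iterates, halve the threshold, and resume (I) at $z_k$.

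**Proposition 4.1.** *Suppose that $\Phi$ is admissible and has a zero, that all its zeros are regular, and that $\Phi$ is $C^2$ near each of them. Then, almost surely, only finitely many Newton sequences are discarded, and the last one converges quadratically to a zero.*

*Proof.* Stage (II) does not alter the sequence $(z_k)$. By Theorem 2.4 this sequence, if continued indefinitely, converges almost surely to a regular zero. In particular, each stage (I) ends.

Near that zero Newton's method converges quadratically, and both the residual and the step length are comparable to the error. So a Newton sequence started late enough is never discarded. Any sequence that is never discarded is Cauchy and has residuals tending to $0$. Its limit is a zero by admissibility, and the convergence is then quadratic. ∎

### 4.2. Linear plants with intermediate constraints

Consider a single-input plant with invertible state matrix $F$, and the problem
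$$\begin{aligned}&\text{minimize}&&\operatorname{Leb}\{t\in[0,t_\nu]:u(t)\ne0\}+\textstyle\sum_{i=1}^\nu c_it_i\\&\text{subject to}&&\dot x=Fx+Bu,\quad x(0)=x_0,\quad|u|\le1,\\&&&C_ix(t_i)=\eta_i\quad(1\le i\le\nu),\qquad0<t_1<\dots<t_\nu<T.\end{aligned} \tag{OCP}$$
Given multipliers $\lambda=(\lambda_i)$ and times $(t_i)$, define the adjoint
$$p(t)=\sum_{i:\,t_i>t}e^{F^\top(t_i-t)}C_i^\top\lambda_i .$$
Put $u=\operatorname{sgn}(B^\top p)$ where $|B^\top p|>1$, and $u=0$ elsewhere. Let $x$ be the resulting state.

Between the times $t_i$, the function $B^\top p$ is analytic, and it cannot be a nonzero constant because $F$ is invertible. Hence $|B^\top p|=1$ at only finitely many times. At all other times $u$ is the unique maximizer of $B^\top p\,u-\mathbf 1_{u\ne0}$ over $[-1,1]$. The maximized Hamiltonian is
$$H=\langle p,Fx\rangle+(|B^\top p|-1)_+ .$$
The *normal extremals*, that is, the solutions of the conditions of [KSCN20] with cost multiplier one, are therefore the solutions of
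$$C_ix(t_i)=\eta_i,\qquad H(t_i-)-H(t_i+)=c_i\qquad(1\le i\le\nu). \tag{4.1}$$

Let $z=(\lambda,t_1,\dots,t_\nu)\in\mathbb R^d$, and let $\mathcal O$ be the open set on which $0<t_1<\dots<t_\nu<T$. Let $\Psi:\mathcal O\to\mathbb R^d$ collect the left sides of (4.1). The shooting function is $\Phi=\Psi-(\eta,c)$ on $\mathcal O$, and a fixed nonzero vector elsewhere. If the times are prescribed, we take $z=\lambda$ and keep only the first group of equations.

**Theorem 4.2.** *Fix the plant, $x_0$, $T$ and the matrices $C_i$ in (OCP), with $F$ invertible.*

**(4.2-a)** *Free times. For Lebesgue almost every $(\eta,c)$ the following holds. If a normal extremal exists, then from every $z_0$ the hybrid algorithm converges to one almost surely, eventually quadratically.*

**(4.2-b)** *Prescribed times. For Lebesgue almost every $\eta$ the following holds. If (OCP) is feasible, then from every $z_0$ the algorithm converges almost surely, eventually quadratically, to multipliers that generate the unique optimal control.*

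*Proof.* We use the following facts about sets and maps definable in the o-minimal structure $\mathbb R_{\rm an}$ [DM96]:

- The members of a definable family of subsets of $\mathbb R$ consist of boundedly many points and intervals, with definable endpoints.
- A definable map on an open subset of $\mathbb R^d$ is $C^2$ off a relatively closed definable set of dimension less than $d$.
- Definable maps do not increase dimension, and $\dim(\overline X\setminus X)<\dim X$ for nonempty definable $X$.

The matrix exponential and its primitive, restricted to $[-T,T]$, are definable. The sets of times at which $u=\pm1$ thus form definable families. Integrating over their intervals shows that $x(t_i)$, and hence $\Psi$, is definable. It is also bounded on bounded sets.

Let $\mathcal O'\subset\mathcal O$ be a definable open set on which $\Psi$ is $C^2$, with $\dim(\mathcal O\setminus\mathcal O')<d$. Remove the graph of $\Psi|_{\mathcal O'}$ from the closure of the graph of $\Psi$. What remains has dimension less than $d$, so its projection to the space of values is null. By Sard's theorem, the critical values of $\Psi|_{\mathcal O'}$ also form a null set.

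Take data outside these two sets. If $z^{(n)}\to z$ and $\Phi(z^{(n)})\to0$, then $z$ lies in $\mathcal O'$ and is a regular zero. So $\Phi$ is admissible, all its zeros are regular, and it is $C^2$ near them. Proposition 4.1 gives (4.2-a).

The same argument applies to prescribed times, so it remains to show that a zero exists and is optimal. The attainable values of $\eta$ form a convex set, whose boundary is null. We may therefore assume that $\eta$ is an interior point. By dominated convergence, $\Psi$ is the gradient of
$$D(\lambda)=\sum_i\langle\lambda_i,C_ie^{Ft_i}x_0\rangle+\int_0^{t_\nu}(|B^\top p|-1)_+\,dt .$$
This function is at least the support function of the attainable set minus $T$. Hence $D(\lambda)-\langle\lambda,\eta\rangle$ is coercive, and a minimizer is a zero of $\Phi$.

Let $u$ be generated by any zero, and let $\tilde u$ be feasible. Both controls meet the constraints, so $\int B^\top p\,(u-\tilde u)\,dt=0$. Integrating
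$$B^\top p\,\tilde u-\mathbf 1_{\tilde u\ne0}\le B^\top p\,u-\mathbf 1_{u\ne0}$$
shows that $\tilde u$ costs at least as much as $u$, with equality only if $\tilde u=u$ almost everywhere. ∎

With free times the limit is an extremal and need not be a global minimizer. For nonlinear plants Proposition 4.1 applies whenever its hypotheses hold, but we do not claim that they hold generically.

### 4.3. An example

**Example 4.3.** The first example of [KSCN20] steers the harmonic oscillator
$$F=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}$$
from $x_0=(4,-3)$ to the origin in a fixed time $T$. We shoot on the initial adjoint $z=p(0)$ alone, with residual $\Phi(z)=x(T)$. With $v(t)=(-\sin t,\cos t)$,
$$\Phi=e^{FT}\nabla D,\qquad D(z)=\langle z,x_0\rangle+\int_0^T\bigl(|\langle z,v(t)\rangle|-1\bigr)_+dt .$$
The function $D$ is convex and $C^1$, with bounded gradient, and
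$$\langle\nabla D,\Phi\rangle=\cos T\,|\nabla D|^2.$$
For the horizon $T=15$ used in [KSCN20] we have $\cos T<0$. So $D$ decreases along $\dot z=\Phi(z)$, which is consistent with the success reported there.

Now let $T=18$, so that $\cos T>0$. Put $\varphi=\arcsin\frac45$, $a=\arcsin\frac5{12}$ and $z^*=v(\varphi)/\cos a$. The corresponding control consists of six alternating pulses on the intervals $|t-\varphi-j\pi|<a$, $0\le j\le5$, and
$$\nabla D(z^*)=x_0+12\sin a\;v(\varphi)=0.$$
All twelve switchings are transversal and interior. The Hessian of $D$ at $z^*$ is $\cot a\sum v(t)v(t)^\top$, summed over the switching times, and it is positive definite. Thus $z^*$ is the only zero of $\Phi$, and it is regular.

Consider (1.1) with independent, identically distributed, centred noise of finite variance. Convexity gives
$$D(z_k)\ge D(z_0)+\sum_{j<k}\gamma_j\langle\nabla D(z_j),M_{j+1}\rangle .$$
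The sum is a centred martingale that is bounded in $L^2$. Convergence to $z^*$ would force its limit to be at most $D(z^*)-D(z_0)$. For every $z_0\ne z^*$ this event has probability less than one. By Chebyshev's inequality, the probability is also at most
$$\frac{C\sum\gamma_k^2}{(D(z_0)-D(z^*))^2}.$$

By contrast, take the steps and resets of §4.1, and write $y_k=\Phi(z_k)$ in complex notation. By Theorem 2.4, the recursion
$$z_{k+1}=z_k+\gamma_k\Bigl(\pm\frac{y_k^3}{|y_k|^2}+\frac{|y_k|^2}{1+|y_k|^2}(\pm1\pm\mathrm i)\Bigr),$$
with three independent fair signs at each step, converges to $z^*$ almost surely from every initial point.

## References

[ACW83] L. Arnold, H. Crauel, and V. Wihstutz. Stabilization of linear systems by noise. *SIAM J. Control Optim.*, 21:451–461, 1983.

[AMS95] H. Abels, G. A. Margulis, and G. A. Soifer. Semigroups containing proximal linear maps. *Israel J. Math.*, 91:1–30, 1995.

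[BLP78] A. Bensoussan, J.-L. Lions, and G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

[Bon69] J.-M. Bony. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier*, 19:277–304, 1969.

[Bor08] V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Hindustan Book Agency, 2008.

[Che02] H.-F. Chen. *Stochastic Approximation and Its Applications*. Kluwer, 2002.

[DM96] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.

[Ela26] K. Elamvazhuthi. Noise-induced navigation in non-convex domains and compact manifolds. arXiv:2610.10949, 2026.

[ERY23] B. Engquist, K. Ren, and Y. Yang. Adaptive state-dependent diffusion for derivative-free optimization. arXiv:2302.04370, 2023.

[Kha12] R. Khasminskii. *Stochastic Stability of Differential Equations*. Springer, second edition, 2012.

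[KSCN20] Y. Kumar, S. Srikant, D. Chatterjee, and M. Nagahara. Necessary conditions for sparse optimal control problems with intermediate constraints. arXiv:2012.11155, 2020.

[KZ84] M. A. Krasnosel'skii and P. P. Zabreiko. *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[Mår91] B. Mårtensson. The unmixing problem. *IMA J. Math. Control Inform.*, 8:367–377, 1991.

[NQN16] M. Nagahara, D. E. Quevedo, and D. Nešić. Maximum hands-off control: a paradigm of control effort minimization. *IEEE Trans. Automat. Control*, 61:735–747, 2016.

[Nus83] R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. *Systems Control Lett.*, 3:243–246, 1983.

[Pem90] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18:698–712, 1990.

[RM51] H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 22:400–407, 1951.

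[Rup85] D. Ruppert. A Newton–Raphson version of the multivariate Robbins–Monro procedure. *Ann. Statist.*, 13:236–245, 1985.

[SA25] H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

[SK13] A. Scheinker and M. Krstić. Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions. *IEEE Trans. Automat. Control*, 58:1107–1122, 2013.

[SS78] D. G. Saari and C. P. Simon. Effective price mechanisms. *Econometrica*, 46:1097–1125, 1978.

[SW81] F. J. Solis and R. J.-B. Wets. Minimization by random search techniques. *Math. Oper. Res.*, 6:19–30, 1981.
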